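# A short consistency proof for alternating kernel and mixture density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a self-contained proof of the two consistency theorems of Priebe and Marchette (2000), using no convergence theory for kernel estimators. The target density is square integrable, the lower bounds on the component variances decrease strictly, and one exceptional value of the population variance is excluded. An example shows that neither of the last two conditions can be omitted. Density consistency is proved when the stopping threshold tends to zero slowly, or when it tends to zero at any rate and the variance bounds spread slowly. Consistency of the mixture order and parameters is proved for thresholds that tend to zero more slowly than $n^{-4/5}(\log n)^6$.

*Keywords:* Mixture model; Filtered kernel estimator; Strong consistency

## 1. Introduction

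A normal mixture can estimate an unknown density $f_0$ from i.i.d. observations $X_1,\ldots,X_n$ only after its number of components has been chosen. The alternating kernel and mixture (AKM) algorithm of Priebe and Marchette (2000) makes this choice by adding components until the fit stops changing. Those authors state that the resulting estimate is strongly consistent, and that it recovers the order and parameters of a target which is itself a normal mixture.

In this article we derive both conclusions from two facts. Each fitted mixture is almost as close to $f_0$ as the best mixture of its order, and the best error cannot stall at a positive value. The hypotheses are given in Section 2, where we also compare them with the original ones.

### 1.1. Finite mixture models

Write $\varphi(x;\mu,\sigma^2)$ for the normal density. Let $\mathscr F_m$ be the class of mixtures

$$f=\sum_t\pi_t\varphi_t,\qquad \varphi_t=\varphi(\cdot\,;\mu_t,\sigma_t^2),$$

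with at most $m$ components and with all variances in $[l_m,u_m]$. Here $0<l_m\le u_m$, $l_m\downarrow0$ and $u_m\uparrow\infty$, so the classes are nested. We use the identifiability theorem of Teicher (1963): a finite normal mixture determines its distinct components of positive weight, together with their weights.

Estimators of the order which compare successive minimum distance fits have been studied by James et al. (2001), Woo and Sriram (2006), Umashanger (2009) and Ho et al. (2017), among others. These estimators differ from AKM, in which the function being fitted depends on the previous fit.

### 1.2. Filtered kernel estimators

A mixture $f$, called the filter, defines weights $\rho_t=\pi_t\varphi_t/f$ which sum to one. The filtered kernel estimator (FKE) of Marchette et al. (1996) is

$$\hat g(x)=\frac1n\sum_{i=1}^n\sum_t\rho_t(X_i)\,\varphi(x;X_i,h^2\sigma_t^2).$$

The bandwidth minimizes the asymptotic mean integrated squared error $Ah^4/4+B/(nh)$, calculated as though $f$ were the true density. Thus

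$$h^5=\frac{B}{nA},\qquad A=\int\Big(\sum_t\pi_t\sigma_t^2\varphi_t''\Big)^2,\qquad B=\sum_{s,t}\frac{\int\rho_s\rho_tf}{\sqrt{2\pi(\sigma_s^2+\sigma_t^2)}}.\tag{1}$$

For a single normal filter this is the normal reference rule, $h^5=4/(3n)$.

### 1.3. Alternating kernel and mixture estimators

The original proof rests on the almost sure convergence of the FKE, which it asserts as a modification of a theorem of Marchette et al. (1996). It also uses a rate for that convergence and the consistency of a second, auxiliary kernel estimator. The FKE is awkward to analyze in this setting because its weights depend on the sample through all the earlier fits.

We avoid that analysis. A least squares fit by normal mixtures is insensitive to high frequencies. At low frequencies the FKE is close to the empirical distribution, *whatever its weights may be*.

Several ingredients have precedents. Strict decrease of the best approximation error is the device used by Leroux (1992) for Kullback–Leibler divergence, and perturbation by one new component is the directional derivative argument of Lindsay (1983). Truncation at a logarithmic frequency is familiar in normal mixture estimation (see, e.g., Kim, 2014). Battey and Liu (2013) study least squares projection of a pilot estimate onto a mixture class. Our bandwidth bound repeats the Fourier proof of the inequality of Nash (1958).

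Section 2 states the algorithm and the theorems. Section 3 gives the counterexample, and Section 4 discusses the scope of the results.

## 2. AKM algorithm

Let $\|\cdot\|$ be the $L^2$ norm, let $d(f,g)=\|f-g\|^2$, and let $c_n>0$ be the stopping threshold. The procedure is as follows.

1. Set $\hat f^1=\varphi(\cdot\,;\bar X,S^2)$.
2. For $1\le m<n$, let $\hat g^m$ be the FKE with filter $\hat f^m$, and let $\hat f^{m+1}$ minimize $d(\cdot,\hat g^m)$ over $\mathscr F_{m+1}$. Set $\hat f^{n+1}=\hat f^n$.
3. Return $\hat m_n=\min\{m:d(\hat f^m,\hat f^{m+1})<c_n\}$ and the mixture $\hat f^{\hat m_n}$, with parameter vector $\hat\theta_n$.

In step 2 we allow any fit within $1/n$ of the infimum, so the existence of a minimizer need not be assumed. We shall use three conditions.

**(C1)** The sequence $l_m$ is strictly decreasing.

**(C2)** Either $\operatorname{Var}X_1\ne l_2$ (infinite variance is allowed), or $S^2$ in step 1 is truncated to $[l_1,u_1]$, so that $\hat f^1\in\mathscr F_1$.

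**(C3)** $u_{M_n}/l_{M_n}=O(n^{1/16})$, where $M_n=\min(n,2^{\lceil1/c_n\rceil})$.

**Theorem 1.** *Let $f_0$ be any square integrable density, let $c_n\to0$, and assume (C1)–(C3). Then $d(f_0,\hat f^{\hat m_n})\to0$ a.s.*

**Theorem 2.** *Let $f_0\in\mathscr F_{m_0}$ have exactly $m_0$ distinct components of positive weight, with parameter vector $\theta_0$. Assume (C1) and (C2), and let $c_n\to0$ with $c_nn^{4/5}(\log n)^{-6}\to\infty$. Then, almost surely, $\hat m_n=m_0$ for all large $n$ and $\hat\theta_n\to\theta_0$ up to the labelling of the components.*

Both theorems are proved in the appendix.

Theorem 1 does not require continuity of $f_0$. Square integrability is implicit in the original statement, since otherwise $d(f_0,f)=\infty$ for every normal mixture $f$. Theorem 2 covers all the thresholds $c_n=n^{-4/5+\beta}$, $0<\beta<4/5$, used by Priebe and Marchette.

Conditions (C1) and (C2) do not appear in the original statements, which are false without them (Section 3). Condition (C3) makes explicit the rate restrictions that the original article leaves qualitative. That article asks in one place that $c_n\to0$ slowly enough. In another it allows any $c_n\to0$, while its appendix restricts the rates of $l_m$ and $u_m$. Both versions are covered:

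- For *every* choice of variance bounds, (C3) holds when $c_n\to0$ slowly enough. The required rate does not depend on $f_0$.
- For *every* $c_n\to0$, (C3) holds when $u_m/l_m=O(m^{1/16})$.

## 3. A counterexample

We show that neither (C1) nor (C2) can be omitted. Suppose either that $m=1$ and $S^2$ is not truncated, or that $m\ge2$ and $l_m=l_{m+1}$. Put $v=l_{m+1}$ and $\phi=\varphi(\cdot\,;0,v)$. Let $f_0\ne\phi$ be a finite mixture of centered normals whose overall variance is $v$.

Denote characteristic functions by a tilde. Jensen's inequality gives $\tilde f_0\ge\tilde\phi$, while $|\tilde p|\le\tilde\phi$ for every $p\in\mathscr F_{m+1}$. By Plancherel's identity, $\langle f_0-\phi,p-\phi\rangle\le0$. Hence

$$\|p-f_0\|^2\ge\|p-\phi\|^2+\|\phi-f_0\|^2,\qquad p\in\mathscr F_{m+1}.\tag{2}$$

Proposition A.1 below uses neither (C1) nor (C2). Together with (2), it gives

$$d(\hat f^{m+1},\phi)=O(n^{-2/5}\log^3n)\quad\text{a.s.}$$

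The same bound holds for $\hat f^m$, by the same argument if $m\ge2$ and by the law of the iterated logarithm if $m=1$. So whenever $c_n\ge n^{-1/3}$, the algorithm eventually stops by step $m$. By (2), and because the untruncated $\hat f^1$ tends to $\phi$,

$$\liminf_n d(f_0,\hat f^{\hat m_n})\ge d(f_0,\phi)>0\quad\text{a.s.}$$

Thus the conclusion of Theorem 1 fails. So does that of Theorem 2, since $f_0$ may be given $m_0$ components with variances near $v$, where $m_0>m$ is large enough that $l_{m_0}<v<u_{m_0}$.

## 4. Discussion and conclusions

The sample enters the main estimate of the proof only through its empirical characteristic function. That one estimate supplies both the consistency in Theorem 1 and the rate needed for Theorem 2. No regularity of the weights $\rho_t$ and no lower bound on the bandwidths is used.

We do not claim that (C3) is sharp. Priebe and Marchette phrase their rate restriction through the conditions $\max_t h\sigma_t\to0$ and $n\min_t h\sigma_t\to\infty$, from which they assert the consistency of the FKE. We have not proved Theorem 1 with those two conditions in place of (C3). However, (C3) is needed only along subsequences on which $\hat m_n\to\infty$, and the triangle inequality gives

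$$\|\hat f^m-f_0\|\le\inf_{p\in\mathscr F_m}\|p-f_0\|+2\|\hat g^{m-1}-f_0\|+n^{-1/2}.$$

Theorem 1 therefore also holds without (C3) whenever the FKE being fitted is consistent, which is the premise of the original argument.

## Appendix

Put $e_m=\inf_{p\in\mathscr F_m}\|p-f_0\|$ and $\phi_v=\varphi(\cdot\,;0,v)$. Then $e_m\downarrow0$, because $f_0*\phi_v\to f_0$ in $L^2$ as $v\to0$, and $f_0*\phi_v$ is an $L^2$ limit of finite mixtures of translates of $\phi_v$. We write $\tilde p(\xi)=\int e^{i\xi x}p(x)\,dx$. A normal mixture $p$ with variances at least $l$ satisfies $|\tilde p(\xi)|\le e^{-l\xi^2/2}$.

We begin by showing that every fit is nearly the best of its order.

**Proposition A.1.** *Let $M=M(n)\le n$ be nonrandom, with $r=u_M/l_M=O(n^{1/16})$. Put $\varepsilon_n=r^6n^{-2/5}\log^3n$. Almost surely, for all large $n$,*

$$\|\hat f^m-f_0\|\le e_m+\varepsilon_n\qquad(3\le m\le M).\tag{A.1}$$

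*This also holds for $m=2$ if $\operatorname{Var}X_1<\infty$ or if $S^2$ is truncated.*

**Proof.** Write $l=l_M$, $u=u_M$ and $T=l^{-1/2}\log n$. Note that $T\le(r/u_1)^{1/2}\log n$ and $\varepsilon_n=O(n^{-1/40}\log^3n)$.

Choose $m_1\ge2$ with $e_{m_1}\le\|f_0\|/3$. By considering its heaviest component, we see that each member of $\mathscr F_{m_1}$ has norm at least $m_1^{-1}(4\pi u_{m_1})^{-1/4}$. Let $\kappa$ be the smaller of this number and $\|f_0\|/3$. Then $\|\hat f^2\|\ge\kappa$, and once $\varepsilon_n\le\kappa$, (A.1) implies $\|\hat f^m\|\ge\kappa$. By induction, it suffices to prove (A.1) for $m\ge3$ assuming that the filter $f=\hat f^{m-1}$ has $\|f\|\ge\kappa$. All bounds below are uniform in $m$.

*Bandwidth.* Let $q=\sum_t\pi_t\sigma_t^2\varphi_t$, so that $A=\|q''\|^2$, $|\tilde q|\le u$ and $q\ge lf$. Splitting Plancherel's integral at $|\xi|=R$ gives

$$\|q\|^2\le Ru^2/\pi+A/R^4.$$

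Taking $R=\|q\|^2/u^2$ yields $A\ge\frac12\|q\|^{10}u^{-8}\ge\frac12(l\kappa)^{10}u^{-8}$. Also $B\le l^{-1/2}$. By (1), the largest kernel variance $b^2=h^2\max_t\sigma_t^2$ satisfies

$$b^2=O(r^{21/5}n^{-2/5}).$$

For $m=2$ this bound follows directly from $h^5=4/(3n)$ and the boundedness of the variance of $\hat f^1$.

*Low frequencies.* Let $\chi_n$ be the empirical characteristic function, and put

$$\Delta_n^2=\frac1{2T}\int_{-T}^T|\chi_n-\tilde f_0|^2.$$

The twelfth moment of an average of $n$ bounded, centered i.i.d. variables is $O(n^{-6})$, so $E\Delta_n^{12}=O(n^{-6})$ by Jensen's inequality. Hence $P(\Delta_n>n^{-2/5})=O(n^{-6/5})$. By the Borel–Cantelli lemma, $\Delta_n\le n^{-2/5}$ eventually, a.s.

Let $g=\hat g^{m-1}$. Since the weights are nonnegative and sum to one,

$$|\tilde g(\xi)-\chi_n(\xi)|\le\frac1n\sum_i\sum_t\rho_t(X_i)\big(1-e^{-h^2\sigma_t^2\xi^2/2}\big)\le b^2\xi^2.$$

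Define $g_*\in L^2$ by $\tilde g_*=\tilde g$ on $[-T,T]$ and $\tilde g_*=\tilde f_0$ elsewhere. Then

$$\|g_*-f_0\|\le T^{1/2}(\Delta_n+b^2T^2)=o(\varepsilon_n).$$

*High frequencies.* For large $n$ and every $p\in\mathscr F_M$,

$$|\langle p,g-g_*\rangle|\le\frac1\pi\int_{|\xi|>T}e^{-l\xi^2/2}\,d\xi\le l^{-1/2}e^{-(\log n)^2/2}\le\frac1n.$$

So on $\mathscr F_m$ the criteria $d(\cdot,g)$ and $d(\cdot,g_*)$ differ by a constant, up to an error of at most $2/n$. It follows that $\hat f^m$ minimizes $d(\cdot,g_*)$ to within $5/n$. By the triangle inequality,

$$\|\hat f^m-f_0\|\le e_m+2\|g_*-f_0\|+\sqrt{5/n}\le e_m+\varepsilon_n.\qquad\square$$

Two deterministic lemmas are needed. The first shows, under (C1), that $e_{m+1}<e_m$ unless $e_m=0$.

**Lemma A.1.** *Let $f_k$ be mixtures of at most $m$ normals with variances in $[a,u_{m+1}]$, where $a>l_{m+1}$. If $\|f_k-f_0\|\to e_{m+1}$, then $\|f_k-f_0\|\to0$.*

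**Proof.** Put $v=l_{m+1}$ and write $f_k=q_k*\phi_v$, where $q_k$ is $f_k$ with every variance reduced by $v$. Let $\psi_k=(f_0-f_k)*\phi_v$ and $s_k=\sup\psi_k$. Since $\int\psi_k=0$, we have $s_k\ge0$.

For $0<w<1$ and any $\mu$, the mixture $(1-w)f_k+w\varphi(\cdot\,;\mu,v)$ belongs to $\mathscr F_{m+1}$. Expanding its squared distance to $f_0$ gives

$$e_{m+1}^2\le\|f_k-f_0\|^2-2w\Big(\psi_k(\mu)-\int\psi_kq_k\Big)+4w^2\|\phi_v\|^2.$$

Take the supremum over $\mu$, let $k\to\infty$, and then let $w\to0$. This shows that $\int(s_k-\psi_k)q_k\to0$, where the integrand is nonnegative.

Fix $R>0$, and let $I_k$ be the interval of length $R$ centered at the mean of the heaviest component of $q_k$. That component has weight at least $1/m$ and variance in $[a-v,u_{m+1}]$. Thus $q_k$ is bounded below on $I_k$ by a positive constant independent of $k$. Since $\psi_k\le f_0*\phi_v$,

$$Rs_k-1\le\int_{I_k}(s_k-\psi_k)\to0.$$

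As $R$ is arbitrary, $s_k\to0$. Dominated convergence now gives

$$\int|\psi_k|=2\int\psi_k^+\le2\int\min(s_k,f_0*\phi_v)\to0.$$

Since $\tilde\phi_v$ never vanishes, $\tilde f_k\to\tilde f_0$ pointwise. The bound $|\tilde f_k|\le\tilde\phi_v$ makes this convergence hold in $L^2$. $\square$

**Lemma A.2.** *If $f_k\in\mathscr F_m$ converge in $L^2$ to a density $f$, then $f\in\mathscr F_m$. If $f$ has exactly $m$ distinct components, the parameters converge up to labelling.*

**Proof.** Every subsequence has a further subsequence along which $f_k\to f$ a.e. and all parameters converge, the means in $[-\infty,\infty]$. Components whose means diverge vanish pointwise. So $f$ is the sum of the remaining limiting components, and their weights total $\int f=1$. The second assertion follows by identifiability. $\square$

**Proof of Theorem 1.** Fix a sample path on which the strong law holds for the sample moments, and on which Proposition A.1 holds for $M=M_n$ and for every constant $M$. It suffices to treat subsequences on which $\hat m_n$ is constant or tends to infinity.

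(a) *Suppose $\hat m_n=m$ along the subsequence.* This part does not use (C3). If $m\ge2$, or if $S^2$ is truncated, then $\hat f^m\in\mathscr F_m$. The stopping rule and (A.1) give

$$e_{m+1}\le\|\hat f^m-f_0\|\le\|\hat f^{m+1}-f_0\|+\sqrt{c_n}\le e_{m+1}+o(1).$$

Lemma A.1 with $a=l_m$ shows that $\|\hat f^m-f_0\|\to0$.

There remains $m=1$ with $S^2$ not truncated. Here $\|\hat f^1-\hat f^2\|\to0$ and $\|\hat f^2\|\ge\kappa$, so $S^2$ stays bounded. Since $S^2\to\operatorname{Var}X_1\in(0,\infty]$ a.s., the variance is finite. Both fits therefore converge to $\phi=\varphi(\cdot\,;EX_1,\operatorname{Var}X_1)$, and $\|\phi-f_0\|=e_2$ by (A.1). Lemma A.2, identifiability and (C2) give $\operatorname{Var}X_1\in(l_2,u_2]$. Applying Lemma A.1 to the constant sequence $\phi$, we obtain $\phi=f_0$.

(b) *Suppose $\hat m_n\to\infty$ along the subsequence.* If $\hat m_n\le M_n$ eventually, then (A.1) gives

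$$\|\hat f^{\hat m_n}-f_0\|\le e_{\hat m_n}+\varepsilon_n\to0.$$

This finishes the proof when $M_n=n$.

Otherwise, suppose that $\hat m_n>M_n$ infinitely often. For such $n$ we have $M_n=2^K<n$, with $K=\lceil1/c_n\rceil$. For $3\le m<M_n$ the algorithm does not stop at $m$, and $(\hat f^m+\hat f^{m+1})/2\in\mathscr F_{2m+1}$. The parallelogram law gives

$$c_n\le\|\hat f^m-\hat f^{m+1}\|^2\le4(e_m+\varepsilon_n)^2-4e_{2m+1}^2.$$

Fix $j\ge2$ with $4e_{2^j-1}^2<1$, and sum over $m=2^k-1$ for $j\le k\le K$. The sum telescopes to

$$(K-j+1)c_n\le4e_{2^j-1}^2+O(\varepsilon_n\log n).$$

The left side tends to $1$ and the right side to a smaller limit, a contradiction. $\square$

**Proof of Theorem 2.** Since $e_{m_0}=e_{m_0+1}=0$, Proposition A.1 with $M=m_0+1$ puts both $\hat f^{m_0}$ and $\hat f^{m_0+1}$ within $O(n^{-2/5}\log^3n)$ of $f_0$ in norm, a.s. When $m_0=1$, the bound for $\hat f^1$ comes instead from the law of the iterated logarithm. Thus $d(\hat f^{m_0},\hat f^{m_0+1})=o(c_n)$, and $\hat m_n\le m_0$ eventually.

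If $\hat m_n$ took a value $m<m_0$ infinitely often, part (a) above would give $\hat f^m\to f_0$ along a subsequence. Then $f_0$ would have at most $m$ components, by Lemma A.2 or, for the untruncated $\hat f^1$, because its limit is normal. This contradicts identifiability, so $\hat m_n=m_0$ eventually.

Finally, $\hat\theta_n\to\theta_0$ up to labelling by Lemma A.2, or by the strong law when $m_0=1$. $\square$
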